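# One Dantzig Stage Matches Two LASSO Stages in Uniform Feature Selection on Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $y=X\beta^*+\varepsilon$, where $X\in\mathbb R^{n\times m}$ is a fixed draw of a Gaussian matrix and $\varepsilon\sim N(0,\sigma^2I)$. How many observations do $K$ convex programs need in order to select the true features of every $s$-sparse signal whose nonzero entries exceed a large constant times $\sigma\sqrt{\log m}$? For a fixed number $K$ of reweighted LASSO stages, we show that the answer is

$$n\asymp s^{1+1/(2K-1)}\log m .$$

Capped-$\ell_1$ reweighting attains this order. The lower bound assumes $n^{C_0}\le m\le e^{\sqrt n}$ for an absolute constant $C_0$. It covers every rule that reads $y$ and the columns exposed by earlier stages, lowers the penalty on at most a small multiple of $n/\log m$ of those columns, and penalizes all others at a common level in $[\sigma/n,\sigma n]$.

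The Dantzig selector does better. If its tight constraints are used together with its nonzero coefficients, then $K$ stages succeed with $O(s^{1+1/(4K-1)}\log m)$ observations, the order that $2K$ LASSO stages require. In particular, the active set of one Dantzig selector contains all true features once $n\gtrsim s^{4/3}\log m$, while one LASSO needs $n\gtrsim s^2\log m$.

**Keywords:** multi-stage methods, Dantzig selector, LASSO, feature selection, lower bounds

## 1. Introduction

Feature selection asks for the support of a sparse vector $\beta^*$, given $X$ and $y=X\beta^*+\varepsilon$. The standard convex programs for this task are the LASSO (Tibshirani, 1996) and the Dantzig selector (Candès and Tao, 2007):

$$\textbf{LASSO}\qquad \min_\beta\ \tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1,$$

$$\textbf{Dantzig selector}\qquad \min_\beta\ \|\beta\|_1\quad\text{s.t.}\quad\|X^T(y-X\beta)\|_\infty\le\lambda .$$

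Both shrink large coefficients, and the resulting bias can conceal true features. A multi-stage method solves the program repeatedly, each time releasing from the penalty the features that look large.

Liu, Wonka and Ye (2012) built such a method on each program and obtained the same guarantees for both, up to constants. They distinguished $\ell_\infty$ conditions on the design, which cost about $s^2\log m$ random observations, from $\ell_2$ conditions, which cost about $s\log m$. For coefficients of order $\sigma\sqrt{\log m}$, one stage suffices under the former, and $O(\log s)$ LASSO stages suffice under the latter (Zhang, 2013). This leaves two questions. What does a given number of stages achieve between these extremes? Does it matter which program is used?

### 1.1 Contributions

The table gives the order of $n/\log m$ for selecting the true features, uniformly over signals, on a Gaussian design.

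| Stages | LASSO: necessary and sufficient | Dantzig selector: sufficient |
|---|---|---|
| 1 | $s^2$ | $s^{4/3}$ |
| 2 | $s^{4/3}$ | $s^{8/7}$ |
| 3 | $s^{6/5}$ | $s^{12/11}$ |
| $K$ | $s^{1+1/(2K-1)}$ | $s^{1+1/(4K-1)}$ |

The sufficient conditions (Theorems 2 and 3) use only restricted isometry constants and hold for all $K$. The necessary condition (Theorem 4) holds for fixed $K$, for $n^{C_0}\le m\le e^{\sqrt n}$, and for the procedures of Definition 1. These procedures may perform unlimited computation on the columns exposed so far.

The lower bound concerns typical Gaussian matrices with independent Gaussian noise, and the signal may depend on the matrix. We do not prove that the Dantzig exponent is optimal.

### 1.2 Related Work

Our two stage programs are those of Liu, Wonka and Ye (2012), whose algorithm releases one more feature at each stage. Our LASSO algorithm is the capped-$\ell_1$ method of Zhang (2010, 2013). From these papers we take the comparison with the oracle solution and the idea of tracking misclassified features. Zhang's contraction factor depends on the signal strength, so at a strength of order $\sigma\sqrt{\log m}$ his bound calls for logarithmically many stages.

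Other reweighting rules appear in Zou (2006), Zou and Li (2008), Candès, Wakin and Boyd (2008), Fan, Xue and Zou (2014) and Fan, Liu, Sun and Zhang (2018). Those works give upper bounds or experiments. We know of no earlier sharp trade-off between stages and observations.

The two programs are usually regarded as interchangeable. They satisfy parallel oracle inequalities (Bickel, Ritov and Tsybakov, 2009) and coincide on some designs (James, Radchenko and Lv, 2009). The experiments of Efron, Hastie and Tibshirani (2007) favor the LASSO. Our comparison gives a polynomial advantage to the Dantzig selector.

The order of quantifiers matters. For a signal chosen independently of $X$, one LASSO can succeed with $O(s\log m)$ observations (Wainwright, 2009). Chen, Li, Tian and Zhu (2026) show that if both the signal and the noise may depend on $X$, then every algorithm needs order $s^2$ observations. We study the usual fixed-design model, in which only the signal may depend on $X$.

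The lower bound borrows four ideas:

- chains that an algorithm uncovers one link at a time (Nemirovski and Yudin, 1983; Carmon et al., 2020);
- second-moment bounds for a hidden sparse covariance (Cai, Ma and Wu, 2015; Cai and Guo, 2017);
- the quotient property of Gaussian matrices (Wojtaszczyk, 2010);
- leave-one-out comparison (Javanmard and Montanari, 2018).

### 1.3 Definitions, Notations, and Basic Assumptions

Let $A=X^TX$, let $F$ be the support of $\beta^*$, and let $\bar S$ be the complement of a set $S$. The oracle solution $\bar\beta$ is the least squares fit on $F$. The signal class is

$$\mathcal B(s,\alpha)=\Big\{\beta^*:\ |F|\le s,\ \min_{j\in F}|\beta_j^*|\ge\alpha\sigma\sqrt{\log m}\Big\}.$$

**Assumption 1** *The noise $\varepsilon\sim N(0,\sigma^2I)$ is independent of $(X,\beta^*)$.*

A *Gaussian design* has independent $N(0,1/n)$ entries. We call $X$ *$\nu$-isometric* if

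$$\|A_{T,T}-I\|\le\sqrt{|T|/\nu}\qquad\text{for all }|T|\le\nu .$$

For a Gaussian design and $|T|=k$, the singular values of $X_T$ lie within $(\sqrt k+t)/\sqrt n$ of $1$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t^2=6k\log m$ and a union bound. For $m\ge4$, with probability at least $1-1/m$, a Gaussian design is $\nu$-isometric with

$$\nu=\frac{n}{144\log m}.\tag{1}$$

### 1.4 Organization

Section 2 describes the algorithms, Section 3 states the results, and Section 4 concludes. Appendix A proves the upper bounds and Appendix B the lower bound.

## 2. The Multi-Stage Algorithms

Given a set $F_0$ of released features, a Dantzig stage and a LASSO stage solve, respectively,

$$\min_\beta\|\beta_{\bar F_0}\|_1\quad\text{s.t.}\quad\|X^T(y-X\beta)\|_\infty\le\lambda,\quad X_{F_0}^T(y-X\beta)=0,\tag{2}$$

$$\min_\beta\ \tfrac12\|y-X\beta\|_2^2+\lambda\|\beta_{\bar F_0}\|_1.\tag{3}$$

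Any optimal solution may be used. The *active set* of a solution $\hat\beta$ of (2) is

$$U=F_0\cup\{j:\hat\beta_j\ne0\}\cup\{j:|X_j^T(y-X\hat\beta)|=\lambda\}.$$

To *prune* a set $S$ is to fit least squares on $S$ and keep the features whose coefficients exceed $3\lambda$ in absolute value.

**Algorithm 1** (Active-set multi-stage Dantzig selector)

1. Set $F_0=\varnothing$.
2. Repeat $K$ times: solve (2), prune its active set twice, and call the result $F_0$.
3. Return the least squares fit on $F_0$.

**Algorithm 2** (Capped-$\ell_1$ multi-stage LASSO)

1. Set $F_0=\varnothing$.
2. Repeat $K$ times: solve (3) and set $F_0=\{j:|\hat\beta_j|>3\lambda\}$.
3. Return the least squares fit on $F_0$.

Our lower bound covers a much larger class than Algorithm 2. Below, $c_0$ is a small absolute constant.

**Definition 1** *A $K$-stage LASSO procedure knows $y$ and may be randomized. At each stage it chooses a level $\lambda\in[\sigma/n,\sigma n]$ and weights $w\in[0,\lambda]^m$. It may set $w_j<\lambda$ only for features exposed at earlier stages, and for at most $c_0n/\log m$ of them. Let $r=y-X\hat\beta$ be the residual of*

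$$\min_\beta\ \tfrac12\|y-X\beta\|_2^2+\sum_jw_j|\beta_j|.$$

*The stage exposes every feature with $|X_j^Tr|=\lambda$, and the procedure receives its index and its column. Each choice may be any measurable function of the information received so far.*

The residual is unique, since it is the projection of $y$ onto $\{r:|X_j^Tr|\le w_j\text{ for all }j\}$. All solutions are supported on features exposed so far, so the procedure can compute them. It can also refit, threshold, or run exhaustive search on those columns at no cost.

Within the stated limits on $\lambda$ and on the number of lowered weights, the definition includes every rule $w_j=\lambda\psi(|\hat\beta_j|)$ with $0\le\psi\le\psi(0)=1$. It also includes rules that release the largest nonzero coefficients.

## 3. Main Results

### 3.1 Motivation

The following informal count explains the exponents. Suppose that $k$ features are misclassified when a stage begins. Each causes an error of order $\lambda$, which leaks into other coordinates by two routes. The direct route has gain $\sqrt{k/\nu}$. The route through the least squares fit of the released features has gain $s/\nu$. The stage therefore misclassifies about

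$$\phi(k)=k\left(\frac k\nu+\frac{s^2}{\nu^2}\right)$$

features. The first stage multiplies the count by $s/\nu$, and each later stage by $(s/\nu)^2$.

A Dantzig stage also has a dual solution. On features that behave normally, the primal error and the dual solution satisfy opposite equations. Their sum therefore behaves like the error of one further stage. A true feature must be concealed by both rounds of leakage to escape the active set.

### 3.2 The Multi-Stage Dantzig Selector

In Theorems 2 and 3, $C$ is an absolute constant and $\lambda=6\sigma\sqrt{\log m}$.

**Theorem 2** *Under Assumption 1, let $X$ be $\nu$-isometric with $\nu\ge Cs^{1+1/(4K-1)}$. For every $\beta^*\in\mathcal B(s,40)$, Algorithm 1 returns $F_0=F$ and the oracle solution with probability at least $1-2/m$. For $K=1$, on the same event, the active set of the standard Dantzig selector contains $F$ and has at most $2s$ elements.*

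### 3.3 The Multi-Stage LASSO

**Theorem 3** *Under Assumption 1, let $X$ be $\nu$-isometric with $\nu\ge Cs^{1+1/(2K-1)}$. For every $\beta^*\in\mathcal B(s,40)$, Algorithm 2 returns $F_0=F$ and the oracle solution with probability at least $1-2/m$.*

No procedure of Definition 1 improves this order.

**Theorem 4** *There is an absolute constant $C_0$ with the following property. Fix $K\ge1$ and $\alpha\ge1$. There is $c=c(K,\alpha)>0$ such that, if*

$$n^{C_0}\le m\le e^{\sqrt n}\qquad\text{and}\qquad n\le c\,s^{1+1/(2K-1)}\log m,$$

*then the following holds under Assumption 1 for every $K$-stage LASSO procedure. With probability $1-O(n^{-1/2})$ over the Gaussian design, there is $\beta^*\in\mathcal B(s,\alpha)$ for which, with probability $1-O(n^{-1/2})$, some true feature is never exposed. The implied constants depend only on $K$ and $\alpha$.*

The proof gives one signal that defeats each of any $n$ prescribed procedures simultaneously. The conclusion therefore survives an arbitrary data-dependent choice among $n$ tuning sequences, such as a choice by cross-validation.

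### 3.4 Comparison of the Two Programs

Combining (1) with the three theorems gives the following.

**Corollary 5** *Fix $K\ge1$ and $\alpha\ge40$. Let $X$ be a Gaussian design with $n\to\infty$ and $n^{C_0}\le m\le e^{\sqrt n}$. Consider selecting $F$ from the exposed features, or from the active sets, uniformly over $\mathcal B(s,\alpha)$.*

1. *For $K$-stage LASSO procedures, the necessary and sufficient number of observations has order $s^{1+1/(2K-1)}\log m$.*
2. *There are constants $C,c>0$ such that, whenever*
$$Cs^{1+1/(4K-1)}\log m\le n\le c\,s^{1+1/(4K-3)}\log m,$$
*Algorithm 1 succeeds in $K$ stages and every $(2K-1)$-stage LASSO procedure fails.*

This comparison counts convex programs on the full design. It does not compare their arithmetic costs.

## 4. Conclusion

On Gaussian designs with sufficiently many columns, the $s^2\log m$ and $s\log m$ regimes are joined by a strict hierarchy, with one exponent for each number of LASSO stages. A Dantzig stage advances at least two steps in this hierarchy, provided that its tight constraints are used. A matching lower bound for Dantzig stages remains open. So does the extension of Theorem 4 to smaller $m$ and to arbitrary designs.

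## Appendix A.

Lemma 6 bounds the leakage of an error vector, and Lemma 7 applies it to one stage. This proves Theorem 3. Lemmas 8 and 9 treat the active set and the pruning step, and they yield Theorem 2.

In this appendix, $\lesssim$ hides absolute constants. The hypotheses allow us to assume that $x=s/\nu$ is below any fixed absolute constant.

Put $z=X^T(y-X\bar\beta)$, so that $z_F=0$. The variables $z_j$ for $j\notin F$ and $\bar\beta_j-\beta_j^*$ for $j\in F$ are centered Gaussians of variance at most $2\sigma^2$. With probability at least $1-2/m$, all of them are at most $\lambda/2$ in absolute value, and then

$$\|z\|_\infty\le\lambda/2,\qquad\min_{j\in F}|\bar\beta_j|\ge6\lambda.\tag{4}$$

We assume (4) in Lemmas 7–9. Define $E=A-I$ and

$$\|v\|_{(k)}=\|v\|_2+\frac{\|v\|_1}{\sqrt k},\qquad J(v)=\{j:|(Ev)_j|\ge\lambda/4\},\qquad\mathcal E(v)=\frac{\|(Ev)_{J(v)}\|_2^2}{\lambda^2}.$$

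Note that $|J(v)|\le16\,\mathcal E(v)$.

**Lemma 6** *Let $\lambda>0$, let $1\le k\le s$ be an integer, and let $C_1$ be an absolute constant. Suppose that $|R|\le s$ and $(Av)_R=0$. Put $\theta=\sqrt{2k/\nu}+4s/\nu$.*

*(a) If $|T|\le k$, then $\|(Ev)_T\|_2\le\theta\|v_{\bar R}\|_{(k)}$.*

*(b) If $\|v_{\bar R}\|_{(k)}\le C_1\lambda\sqrt k$, then $\mathcal E(v)\lesssim\phi(k)$.*

*(c) Suppose that $\|Av\|_\infty\le3\lambda$ and $\|v_{\bar R}\|_1\le4\|v_D\|_1+C_1\lambda k$ for some $D\subset\bar R$ with $|D|\le k$. Then $\|v_{\bar R}\|_{(k)}\lesssim\lambda\sqrt k$, and hence $\mathcal E(v)\lesssim\phi(k)$.*

**Proof** Let $|T|\le l\le s$. If $u$ is $l$-sparse, then $\|(Eu)_T\|_2\le\sqrt{2l/\nu}\,\|u\|_2$. For general $u$, split it into blocks of size $l$ in decreasing order of magnitude. The $\ell_2$ norms of the blocks sum to at most $\|u\|_{(l)}$, so

$$\|(Eu)_T\|_2\le\sqrt{2l/\nu}\,\|u\|_{(l)}.$$

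(a) Put $u=v_{\bar R}$ and $\delta=\sqrt{2s/\nu}\le1/2$. Since $v_R=-(Ev)_R$, we have $\|v_R\|_2\le\delta\|v_R\|_2+\delta\|u\|_{(s)}$. Thus $\|v_R\|_2\le2\delta\|u\|_{(k)}$, and

$$\|(Ev)_T\|_2\le\sqrt{2k/\nu}\,\|u\|_{(k)}+\delta\|v_R\|_2\le\theta\|u\|_{(k)}.$$

(b) Take $T\subset J(v)$ of size $\min(k,|J(v)|)$. By (a), $\|(Ev)_T\|_2^2\le C_1^2\theta^2\lambda^2k<\lambda^2k/16$. This forces $|T|<k$, so $T=J(v)$. Finally, $\theta^2k\lesssim\phi(k)$.

(c) Let $T$ index the $k$ largest entries of $u=v_{\bar R}$. We have $\|u\|_1\le4\sqrt k\|u_T\|_2+C_1\lambda k$ and $\|u\|_2\le\|u_T\|_2+\|u\|_1/\sqrt k$. Hence

$$\|u\|_{(k)}\le9\|u_T\|_2+2C_1\lambda\sqrt k .$$

Since $v=Av-Ev$, part (a) gives $\|u_T\|_2\le3\lambda\sqrt k+\theta\|u\|_{(k)}$. Rearranging with $9\theta\le1/2$ proves the claim. ■

The quantity $\mathcal E(v)$ is either zero or at least $1/16$, and $\phi(1)\le2x$ is small. So for real $k\in[0,s]$, a bound $\mathcal E(v)\lesssim\phi(\max(1,\lceil k\rceil))$ implies $\mathcal E(v)\lesssim\phi(k)$. We use this rounding without further comment.

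**Lemma 7** *Let $D=F\triangle F_0$ and $R=F\cap F_0$, with $|D|\le k$ and $1\le k\le s$. If $\hat\beta$ solves (2) or (3), then $h=\hat\beta-\bar\beta$ satisfies $\|h_{\bar R}\|_1\lesssim\lambda k$ and $\mathcal E(h)\lesssim\phi(k)$.*

**Proof** Put $g=X^T(y-X\hat\beta)$ and $O=\overline{F\cup F_0}$, so that $\bar R=D\cup O$. In both programs, $g_{F_0}=0$ and $\|g\|_\infty\le\lambda$. Since $Ah=z-g$, we have $(Ah)_R=0$ and $\|Ah\|_\infty\le3\lambda/2$.

For (3), each $j\in O$ has $h_jg_j=\lambda|h_j|$. Therefore

$$0\le h^TAh\le\tfrac32\lambda\|h_D\|_1-\tfrac12\lambda\|h_O\|_1,$$

and Lemma 6(c) applies.

For (2), a solution $\beta'$ of (3) is feasible. By the case just proved,

$$\|\hat\beta_{\bar F_0}\|_1\le\|\beta'_{\bar F_0}\|_1\le\|\bar\beta_{\bar F_0}\|_1+O(\lambda k).$$

Thus $\|h_O\|_1\le\|h_D\|_1+O(\lambda k)$, and Lemma 6(c) applies again. ■

**Proof of Theorem 3:** If $j\notin J(h)$, then $|h_j|\le|(Ah)_j|+|(Eh)_j|<3\lambda$. By (4), the threshold classifies $j$ correctly. Hence the number $k_t$ of misclassified features after stage $t$ satisfies $k_t\lesssim\phi(k_{t-1})$, with $k_0\le s$.

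It follows that $k_t$ is nonincreasing and $k_1\lesssim xs$. For $k\lesssim xs$ we have $\phi(k)\lesssim x^2k$. Thus $k_K\le s(C'x)^{2K-1}$ for an absolute constant $C'$, and this is less than one when $C>C'$. ■

For a set $S$, define

$$\mathrm{fp}(S)=|S\setminus F|,\qquad\mathrm{fn}(S)=\|\bar\beta_{F\setminus S}\|_2^2/\lambda^2\ \ge\ |F\setminus S|.$$

**Lemma 8** *Suppose that $|F\triangle F_0|\le k\le s$ and $\mathrm{fp}(F_0)\le s/2$. There is a number $e\le\mathrm{fp}(F_0)+O(\phi(k))$ such that the active set $U$ of (2) satisfies*

$$\mathrm{fp}(U)\le e,\qquad\mathrm{fn}(U)\lesssim\phi(e).$$

**Proof** Keep the notation of Lemma 7. By linear programming duality, there is $u\in\mathbb R^m$ such that $f=Au$ satisfies $f_{F_0}=0$ and $\|f\|_\infty\le\lambda$, and

$$\hat\beta_jf_j=\lambda|\hat\beta_j|,\qquad u_jg_j=\lambda|u_j|\qquad(j\notin F_0).\tag{5}$$

*The dual solution.* By (4) and (5),

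$$-\lambda\|h_{\bar R}\|_1\le f^Th=u^T(z-g)\le\tfrac\lambda2\|u_{F_0\setminus F}\|_1-\tfrac\lambda2\|u_{\bar F_0}\|_1 .$$

So $\|u_{\bar R}\|_1\le2\|u_D\|_1+2\|h_{\bar R}\|_1$. Lemmas 7 and 6(c) give $\mathcal E(u)\lesssim\phi(k)$. The set $J=J(h)\cup J(u)$ therefore has $|J|\lesssim\phi(k)$. Put $e=\mathrm{fp}(F_0)+|J|\le s$.

*Features outside $J\cup F_0$.* For such $j$,

$$|u_j-f_j|<\lambda/4,\qquad|h_j-(z_j-g_j)|<\lambda/4.\tag{6}$$

If $\hat\beta_j\ne0$, then $f_j=\lambda\,\mathrm{sgn}(\hat\beta_j)$. By (6), $u_j$ has the same sign, so (5) gives $g_j=f_j$. There are now two cases.

- If $j\in F$, then $|h_j|<5\lambda/4<|\bar\beta_j|$. So $\hat\beta_j\neq0$ and $g_j=f_j$.
- If $j\notin F$, then $h_j=\hat\beta_j$. Were it nonzero, $g_j=\lambda\,\mathrm{sgn}(h_j)$ would contradict (6). So $\hat\beta_j=0$. Then (6) gives $|g_j|<\lambda$, and (5) gives $u_j=0$.

In particular $U\subset F\cup F_0\cup J$, so $\mathrm{fp}(U)\le e$.

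*Cancellation.* Put $v=h+u$, so that $Av=z-g+f$ and $\|Av\|_\infty\le5\lambda/2$. By the two cases above, $Av$ vanishes on $R'=F\setminus J$. Outside $R'$, the vector $v$ is supported on $J\cup(F_0\setminus F)$, which has at most $e$ elements. Lemma 6(c) gives $\mathcal E(v)\lesssim\phi(e)$.

If $j\in F\setminus U$, then $\hat\beta_j=u_j=0$, so $v_j=-\bar\beta_j$. Hence

$$|(Ev)_j|\ge|\bar\beta_j|-5\lambda/2\ge|\bar\beta_j|/2 .$$

Therefore $\mathrm{fn}(U)\le4\,\mathcal E(v)$. ■

**Lemma 9** *Let $k=\mathrm{fn}(S)+\mathrm{fp}(S)\le s$, and let $S'$ be obtained by pruning $S$. Then $\mathrm{fp}(S')\lesssim\phi(k)$ and $\mathrm{fn}(S')\le\mathrm{fn}(S)+O(\phi(k))$.*

**Proof** Let $h$ be the least squares fit on $S$ minus $\bar\beta$, and let $R=F\cap S$. Then $(Ah)_S=z_S$, and $h_{\bar R}$ is supported on the set $S\triangle F$ of size at most $k$. On $F\setminus S$ we have $h=-\bar\beta$, and on $S\setminus F$ we have $h=z-Eh$. By Lemma 6(a),

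$$\|h_{\bar R}\|_{(k)}\le2\|h_{\bar R}\|_2\le3\lambda\sqrt k+2\theta\|h_{\bar R}\|_{(k)}.$$

Lemma 6(b) now gives $\mathcal E(h)\lesssim\phi(k)$. A false feature that is kept has $|(Eh)_j|>5\lambda/2$. A true feature that is dropped has $|(Eh)_j|=|h_j|\ge|\bar\beta_j|/2$. Both claims follow. ■

**Proof of Theorem 2:** At the first stage, the number $e$ of Lemma 8 is at most $e_1=O(xs)$. Suppose that at stage $t$ it is at most $e_t\le e_1$. Every argument of $\phi$ below is then $O(xs)$, so $\phi(k)\lesssim x^2k$. Lemmas 8 and 9 give these bounds, up to absolute constants:

| Set | $\mathrm{fn}$ | $\mathrm{fp}$ |
|---|---|---|
| active set | $x^2e_t$ | $e_t$ |
| pruned once | $x^2e_t$ | $x^2e_t$ |
| pruned twice | $x^2e_t$ | $x^4e_t$ |

At the next stage we may therefore take $e_{t+1}=O(x^4e_t)\le e_t$. After $K$ stages,

$$|F\triangle F_0|\lesssim x^2e_K\le s(C'x)^{4K-1}.$$

For $C$ large this forces $F_0=F$. For $K=1$, the first row gives $\mathrm{fn}(U)\lesssim x^3s$. So $U\supset F$, and $|U|\le s+e_1\le2s$. ■

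## Appendix B.

We plant a tree of small groups of true features in a design that is close in total variation to a Gaussian one (Lemma 10). The correlations of a group with the residual are determined, up to small errors, by those of its parent (Lemmas 11 and 12). Whatever a stage does to a hidden node, one of its children is tuned to remain hidden (Lemma 13).

Scale so that $\sigma=1$, and round $\alpha$ up to an integer. We take $n$ large. Constants in $O(\cdot)$, $o(\cdot)$ and $\lesssim$ may now depend on $K$ and $\alpha$. With $\nu$ as in (1), put

$$a=\alpha\sqrt{\log m},\qquad q=\lceil\nu^{1/(2K)}\rceil\gtrsim n^{1/(4K)},\qquad p=\frac1{32\alpha},\qquad\eta_t=\tfrac12(320\alpha^2)^{t-K}.$$

### B.1 The Planted Design

**The tree.** Let $\mathcal L$ be the set of multiples of $1/\lceil2/(p\eta_1)\rceil$ in $[-4\alpha,4\alpha]$. It contains $1$ and has mesh at most $p\eta_1/2$. Form a rooted tree of depth $K$ in which each internal node has one child for each label $\ell\in\mathcal L$.

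A node $H$ at level $t\ge1$ carries two disjoint *groups* $H^+$ and $H^-$, each of $k_t=q^{2(K-t)}$ features. Let $d=O(1)$ be the number of groups and $\mathcal G$ their union. Let $T(H)$ denote the groups, or their features, in the subtree rooted at $H$.

Put $\Lambda=144\alpha^2d$ and $k_0=1200\Lambda q^{2K-1}$. A further set $P$ of features consists of blocks $P_0,\dots,P_d$, each of size $k_0$. The positions of $\mathcal G$ are fixed, and $P$ is placed uniformly at random among the other indices.

**The links.** Define a symmetric $d\times d$ matrix $B$, indexed by groups. Its diagonal entries are $\Lambda/q$. If $G$ is the child with label $\ell$ of a non-root node $H$, set

$$B_{G^\pm,H^+}=\frac1{pq},\qquad B_{G^\pm,H^-}=-\frac{\ell}{pq}.$$

All entries not determined by these rules and symmetry are zero. Define $b\in\mathbb R^d$ by $b_{H^\pm}=-\ell\sqrt{k_1/k_0}$ when $H$ is the level-one node with label $\ell$, and by zero elsewhere.

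The off-diagonal part of $B$ has norm at most $128\alpha^2d/q$, and $\|b\|_2^2\le16\alpha^2d/q$. Hence

$$bb^T\preceq B,\qquad\|B\|\le2\Lambda/q .$$

Let $\Theta\in\mathbb R^{(d+1)\times d}$ have $b^T$ as row $0$, and $(B+B^2-bb^T)^{1/2}$ as its other rows. Put $\Gamma=\Theta(I+B)^{-1}$. Then

$$\Theta^T\Theta=B+B^2,\qquad\Gamma^T\Theta=B,\qquad\Gamma^T\Gamma=I-(I+B)^{-1}.\tag{7}$$

For a non-root node $H$, let $Z_H$ consist of the vectors $\zeta\in\mathbb R^d$ supported on $T(H)$ with $\zeta_{H^+}+\zeta_{H^-}=0$. Put $U_H=\Theta Z_H$. The groups $H^\pm$ have identical links to their parent. So for $\zeta\in Z_H$, the vector $B\zeta$ is supported on $T(H)$ and $b^T\zeta=0$. By (7),

$$U_H\perp e_0,\qquad U_H\perp\Gamma e_G\ \text{ for every group }G\notin T(H).\tag{8}$$

Also, $\Theta\zeta=\Gamma(I+B)\zeta$ lies in the span of the $\Gamma e_G$ with $G\in T(H)$. The spaces $U_H$ are therefore nested along each branch and orthogonal for disjoint subtrees. After rotating coordinates $1,\dots,d$ of $\mathbb R^{d+1}$, we may assume that every $U_H$ is a coordinate subspace. This rotation preserves (7), (8) and row $0$ of $\Theta$.

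**The design and the signal.** Let $V$ have columns $v_0,\dots,v_d\in\mathbb R^P$. Here $v_0=\mathbf 1_{P_0}/\sqrt{k_0}$. For $i\ge1$, the vector $v_i$ has independent uniform entries $\pm k_0^{-1/2}$ on $P_i$ and vanishes elsewhere. Let $\Phi$ have the columns $\mathbf 1_G/\sqrt{|G|}\in\mathbb R^{\mathcal G}$, one for each group. Put

$$\Psi=V\Gamma\Phi^T,\qquad Q=I+\Phi B\Phi^T .$$

By (7), $Q^{-1}=I-\Psi^T\Psi$.

Draw all columns outside $\mathcal G$ as in a Gaussian design. Independently, draw $\tilde X\in\mathbb R^{n\times\mathcal G}$ with independent $N(0,Q^{-1}/n)$ rows. Set

$$X_{\mathcal G}=\tilde X+X_P\Psi .$$

Let $\beta^*$ equal $a$ on each $H^-$ and $(1+p)a$ on each $H^+$. Set $\beta_P^*=n^4\mathbf 1-\Psi\beta_{\mathcal G}^*$, and let all other entries be zero. Then

$$y=n^4X_P\mathbf 1+\tilde X\beta^*_{\mathcal G}+\varepsilon.\tag{9}$$

In particular, $y$ does not involve the random signs in $V$.

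The entries of $\beta_P^*$ are at least $n^4-n$, and $|F|=O(\nu^{1-1/(2K)})$. So $\beta^*\in\mathcal B(s,\alpha)$ when the constant $c$ of Theorem 4 is small enough. We call the joint law of $(X,\beta^*)$ the *planted law*.

**Lemma 10** *Under the planted law, the distribution of $X$ is within $O(1/n)$ in total variation of that of a Gaussian design.*

**Proof** Pad $\Psi$ with zero rows for the indices outside $P\cup\mathcal G$. Given $\Psi$, the rows of $\sqrt nX$ are independent $N(0,I+\Delta)$ vectors, where

$$\Delta=\begin{pmatrix}0&\Psi\\\Psi^T&0\end{pmatrix}.$$

Let primes denote an independent copy. A Gaussian integral gives

$$1+\chi^2=\mathbb E\det(I-\Delta\Delta')^{-n/2}=\mathbb E\det(I-\Psi^T\Psi')^{-n}\le\mathbb E\exp\big(2n\|\Psi^T\Psi'\|_*\big).$$

Here $\|\cdot\|_*$ is the nuclear norm, and we used $\|\Psi\|=o(1)$.

Each row of $\Psi$ has squared norm at most $\|\Gamma\|^2/k_0\le2\Lambda/(qk_0)\le(\log m)/(4n)$. Hence the last expectation is at most $\mathbb E\,m^{|P\cap P'|/2}$. The overlap is hypergeometric, so its moment generating function is at most the corresponding binomial one (Hoeffding, 1963). Thus

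$$1+\chi^2\le(1+2|P|m^{-1/2})^{|P|}=1+O(n^{-2}),$$

since $|P|\le n$ and $m\ge n^8$. ■

### B.2 The Residual Correlations

At any given stage, write $\lambda,w,\hat\beta,r$ for its level, weights, a solution and the residual. Put

$$\gamma=X^Tr/\lambda\in[-1,1]^m,\qquad\rho=\frac{a\,\varepsilon^Tr}{n\lambda}.$$

**Lemma 11** *With probability $1-O(1/n)$, all columns have norm at most $2$ and the following hold for every procedure and stage.*

*(a) Every $r'\in\mathbb R^n$ with $\|X_{\bar F}^Tr'\|_\infty\le\lambda$ satisfies $\|r'\|_2\le2\lambda\sqrt{n/\log m}$. In particular, $|\rho|\le4\alpha$.*

*(b) We have $\|\hat\beta-\beta^*\|_\infty\le n^3$. In particular, $\gamma_P=w_P/\lambda$.*

**Proof** By Lemma 10 and (1), we may assume that $X$ is $\nu$-isometric. This bounds the column norms. We may also assume that $\|\varepsilon\|_2\le2\sqrt n$.

(a) There are at least $m/2$ independent Gaussian columns outside $F$. For a fixed unit vector $u$, each satisfies $|X_j^Tu|>\sqrt{\log m/n}$ with probability at least $m^{-2/3}$. The probability that none does is at most $\exp(-m^{1/3}/2)$.

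Take a union bound over a $1/(4\sqrt n)$-net of the sphere of size at most $(9\sqrt n)^n$. Since the columns have norm at most $2$, we obtain $\|X_{\bar F}^Tu\|_\infty\ge\frac12\sqrt{\log m/n}$ for all unit vectors $u$. This proves (a).

(b) Put $h=\hat\beta-\beta^*$ and $S=F\cup\{j:w_j<\lambda\}$. Then $|S|\le2c_0n/\log m$. Comparing the objective at $\hat\beta$ and at $\beta^*$ gives

$$\|h\|_1\le2\|h_S\|_1+\frac{\|\varepsilon\|_2^2}{2\lambda}\le2\|h_S\|_1+2n^2 .$$

Also $\|Ah\|_\infty\le\lambda+4\sqrt n\le n^2$. For $c_0$ small, Lemma 6(c) applies with $R=\varnothing$, $D=S$, $k=s=|S|$, and $n^2$ in place of $\lambda$. It gives $\|h\|_2\lesssim n^2\sqrt{|S|}$, which is at most $n^3$ for large $n$.

Thus $\hat\beta_P>0$, and the optimality conditions give $X_P^Tr=w_P$. ■

Define $W=\tilde XQ-\varepsilon(\beta^*_{\mathcal G})^T/n$, and condition on the placement of $P$ and on $V$. The rows of $W$ are Gaussian with covariance $\big(Q+\beta^*_{\mathcal G}(\beta^*_{\mathcal G})^T/n\big)/n$. By (9), the column $W_j$ is uncorrelated with $y$ and with every $X_l$, $l\ne j$. Hence

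$$W_J\text{ is independent of }(y,X_{\bar J})\text{ for every }J\subset\mathcal G.\tag{10}$$

Substituting (9) for $\varepsilon$ also gives

$$X_j=M_j+W_j/\kappa_j,\qquad\kappa_j=Q_{jj}+(\beta_j^*)^2/n\in[1,2],\tag{11}$$

where $M_j$ is a function of $y$ and the columns other than $X_j$.

Let $x_G$ be the average of $\gamma$ over a group $G$, and let $\beta_G^*$ be the common value of $\beta^*$ on $G$. Expand $W^Tr$ using $\tilde X=X_{\mathcal G}-X_P\Psi$ and $Q\Psi^T=\Phi\Theta^TV^T$. For $j\in G$, this gives the exact identity

$$\gamma_j=\mu_G+W_j^Tr/\lambda,\tag{12}$$

$$\mu_G=\frac{\beta^*_G}{a}\rho-\sum_{G'}B_{G,G'}\sqrt{\frac{|G'|}{|G|}}\;x_{G'}+\frac{\langle\Theta e_G,V^T\gamma_P\rangle}{\sqrt{|G|}}.\tag{13}$$

A set is *hidden before* a stage if none of its features was exposed earlier. It is *hidden through* the stage if, in addition, none is exposed at that stage. Write $\mathrm{clip}(u)=\max(-1,\min(1,u))$.

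**Lemma 12** *Fix a procedure. On the event of Lemma 11, apart from a further event of probability $O(n^{-2})$, the following hold at every stage.*

*(a) If $T(H)$ is hidden before the stage and $\theta\in U_H$, then $|\langle\theta,V^T\gamma_P\rangle|\le\sqrt d\,\|\theta\|_2\log n$. At the first stage this holds for all $\theta\perp e_0$.*

*(b) If a group $G$ at a level less than $K$ is hidden through the stage, then $x_G=\mu_G+o(1)$.*

*(c) If $j\in G$ is hidden before the stage, then $|\gamma_j-\mathrm{clip}(\mu_G)|\le1/8$.*

**Proof** Condition on the internal randomness of the procedure. For $J\subset\mathcal G$, the *$J$-deleted run* is the run in which the coefficients in $J$ are fixed at zero and no feature of $J$ is exposed. It depends only on $(y,X_{\bar J})$.

Removing slack constraints does not change a projection. By induction over stages, if $J$ is hidden before a stage, then both runs choose the same level and weights at that stage. If $J$ is hidden through the stage, they also have the same residual.

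(a) Let $e_i\in U_H$. By (8) and (9), neither $y$ nor any column outside $T(H)$ involves $v_i$. So $v_i$ is independent of the level and weights of the $T(H)$-deleted run. For those weights, Hoeffding's inequality gives $|v_i^Tw_P/\lambda|\le\log n$, except with probability $2e^{-(\log n)^2/2}$.

Now use Lemma 11(b) and the fact that $U_H$ is a coordinate subspace. At the first stage $\gamma_P=\mathbf 1$, so the same bound holds for every $i\ge1$.

(b) The average of $W_j$ over $G$ has independent coordinates of variance $O(1/(n|G|))$, because $a^2/n\lesssim1/\nu\lesssim1/|G|$. By (10), this average is independent of the $G$-deleted run. Lemma 11(a) and a Gaussian tail bound show that its inner product with the residual of that run is $O(\lambda\log n/\sqrt{|G|})$, except with probability $O(n^{-2})$. Since $|G|\ge q^2$, the claim follows from (12).

(c) Use the level and weights of the $\{j\}$-deleted run. Let $\Pi$ be the projection onto $\{r':|X_l^Tr'|\le w_l\text{ for all }l\ne j\}$, and define

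$$r(\xi)=\Pi(y-\xi M_j),\qquad|\xi|\le2n^3 .$$

By (10), this curve is independent of $W_j$. Lemma 11(a) bounds its norm by $2\lambda\sqrt{n/\log m}$. Except with exponentially small probability, $\|W_j\|_2\le2$. In that case $\|M_j\|_2\le4$, so the curve is $4$-Lipschitz.

Take a grid of spacing $n^{-2}$ in $\xi$. At each grid point, except with probability $2n^{-10}$,

$$|W_j^Tr(\xi)|\le\sqrt{2/n}\;\|r(\xi)\|_2\sqrt{20\log n}\le\lambda\sqrt{160\log n/\log m}.$$

There are $O(n^6)$ choices of grid point, feature and stage. The error between grid points is at most $8n^{-2}\le8\lambda/n$. For a sufficiently large absolute constant $C_0$, we conclude that

$$\sup_{|\xi|\le2n^3}|W_j^Tr(\xi)|\le\lambda/8.\tag{14}$$

Return to the actual run, and put $\xi=\hat\beta_j$. Lemma 11(b) gives $|\xi|\le2n^3$. The other coordinates of $\hat\beta$ solve the LASSO with response $y-\xi X_j$, so $r=\Pi(y-\xi X_j)$. A projection onto a convex set is monotone. With (11), this gives

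$$\xi\,W_j^Tr\le\xi\,W_j^Tr(\xi).\tag{15}$$

There are three cases.

- If $\xi=0$, then $r=r(0)$. By (12) and (14), $|\gamma_j-\mu_G|\le1/8$. The claim follows because $|\gamma_j|\le1$.
- If $\xi>0$, then $\gamma_j=1$. By (12), (14) and (15), $\mu_G\ge7/8$, which gives the claim.
- If $\xi<0$, the argument is symmetric. ■

### B.3 One Level per Stage

Assume the conclusions of Lemmas 11 and 12. Call a node $H$ at level $t$ *quiet* at a stage if $|\mu_{H^-}|\le\eta_t$.

**Lemma 13** *Let $H$ be a non-root node such that $T(H)$ is hidden before a given stage.*

*(a) If $H$ is not a leaf, then some child of $H$ is quiet at that stage.*

*(b) If $H$ is quiet, then $T(H)$ is hidden through that stage.*

**Proof** In (13), the diagonal entry of $B$ and the links to children contribute $O(1/q)$. By (7), $\|\Theta\|=O(q^{-1/2})$, so every term covered by Lemma 12(a) is $o(1)$.

The groups $H^\pm$ have identical links to their parent, and $\Theta(e_{H^+}-e_{H^-})\in U_H$. Therefore

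$$\mu_{H^+}=\mu_{H^-}+p\rho+o(1),\qquad|p\rho|\le1/8.\tag{16}$$

For the child $G$ with label $\ell$, we have $\Theta e_{G^-}\in U_H$. So (13) gives

$$\mu_{G^-}=-\frac1p\big(x_{H^+}-p\rho-\ell\,x_{H^-}\big)+o(1).\tag{17}$$

*Case 1: $|\mu_{H^-}|\le1/2$.* By (16) and Lemma 12(c), every $j\in H^+\cup H^-$ has $|\gamma_j|\le3/4+o(1)$. Both groups are thus hidden through the stage. If $H$ is not a leaf, Lemma 12(b) with (16) and (17) gives

$$\mu_{G^-}=-\frac{1-\ell}{p}\,\mu_{H^-}+o(1).\tag{18}$$

The child with $\ell=1$ is quiet.

*Case 2: $|\mu_{H^-}|>1/2$.* Lemma 12(c) gives $|x_{H^-}|\ge3/8$. Since $|x_{H^+}-p\rho|\le9/8$, the ratio $(x_{H^+}-p\rho)/x_{H^-}$ lies in $[-3,3]$. Choose $\ell\in\mathcal L$ within $p\eta_1/2$ of this ratio. Then (17) gives $|\mu_{G^-}|\le\eta_1/2+o(1)$, so this child is quiet. The two cases prove (a).

For (b), a quiet node at level $t$ falls under Case 1, so its own groups remain hidden. Since $|1-\ell|/p\le160\alpha^2$, equation (18) gives $|\mu_{G^-}|\le\eta_{t+1}/2+o(1)$ for every child $G$. All children are therefore quiet, and induction down the subtree proves (b). ■

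**Proof of Theorem 4:** At the first stage, $\gamma_P=\mathbf 1$ and $v_0^T\gamma_P=\sqrt{k_0}$. For the level-one node $H$ with label $\ell$, equation (13) and Lemma 12(a) give

$$\mu_{H^-}=\rho-\ell+o(1).$$

Since $|\rho|\le4\alpha$, some level-one node $H_1$ is quiet. By Lemma 13(b), $T(H_1)$ is hidden through stage $1$.

Suppose that $H_t$ is at level $t<K$ and that $T(H_t)$ is hidden through stage $t$. By Lemma 13(a), some child $H_{t+1}$ is quiet at stage $t+1$. Its subtree is hidden before that stage, so by Lemma 13(b) it is hidden through that stage. We reach a leaf $H_K$ whose two true features are never exposed.

Let $\pi(X,\beta^*)$ be the probability, over the noise and the internal randomness, that all true features are exposed. We have shown that $\mathbb E\,\pi=O(1/n)$ under the planted law, in which $\varepsilon$ is independent of $(X,\beta^*)$. By Markov's inequality, with planted probability $1-O(n^{-1/2})$, the matrix $X$ admits a signal in $\mathcal B(s,\alpha)$ with $\pi\le n^{-1/2}$. Lemma 10 transfers this statement about $X$ to the Gaussian design.

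Finally, only the exceptional event of Lemma 12 depends on the procedure, and it has probability $O(n^{-2})$. A union bound gives the statement about $n$ procedures made after the theorem. ■

## References

P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37(4), 2009.

T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics*, 45(2), 2017.

T. T. Cai, Z. Ma, and Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields*, 161, 2015.

E. J. Candès and T. Tao. The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 35(6), 2007.

E. J. Candès, M. B. Wakin, and S. P. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *Journal of Fourier Analysis and Applications*, 14, 2008.

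Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

Z. Chen, J. Li, K. Tian, and Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

B. Efron, T. Hastie, and R. Tibshirani. Discussion of "The Dantzig selector". *Annals of Statistics*, 35(6), 2007.

J. Fan, H. Liu, Q. Sun, and T. Zhang. I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error. *Annals of Statistics*, 46(2), 2018.

J. Fan, L. Xue, and H. Zou. Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics*, 42(3), 2014.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

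G. M. James, P. Radchenko, and J. Lv. DASSO: Connections between the Dantzig selector and Lasso. *Journal of the Royal Statistical Society B*, 71(1), 2009.

A. Javanmard and A. Montanari. Debiasing the Lasso: Optimal sample size for Gaussian designs. *Annals of Statistics*, 46(6A), 2018.

J. Liu, P. Wonka, and J. Ye. A multi-stage framework for Dantzig selector and LASSO. *Journal of Machine Learning Research*, 13:1189–1219, 2012.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

R. Tibshirani. Regression shrinkage and selection via the Lasso. *Journal of the Royal Statistical Society B*, 58(1), 1996.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5), 2009.

P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Foundations of Computational Mathematics*, 10, 2010.

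T. Zhang. Analysis of multi-stage convex relaxation for sparse regularization. *Journal of Machine Learning Research*, 11, 2010.

T. Zhang. Multi-stage convex relaxation for feature selection. *Bernoulli*, 19(5B), 2013.

H. Zou. The adaptive Lasso and its oracle properties. *Journal of the American Statistical Association*, 101, 2006.

H. Zou and R. Li. One-step sparse estimates in nonconcave penalized likelihood models. *Annals of Statistics*, 36(4), 2008.
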